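# Difference-in-Differences under Contagious Adoption on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When treatment spreads through a network, withdrawing it from one unit changes who else is treated, and conditioning on neighbors' treatments can reverse the sign of a spillover. We identify the outward effect of a unit's treatment, including the adoption it induces, from two periods of outcomes and one snapshot of treatments. No instrument or exposure mapping for outcomes is needed, and units may select on their gains. We assume independent monotone adoption rules, the least equilibrium, overlap, and trends that do not depend on the rules of untreated units. With known adoption probabilities, bounded and summable spillovers, and weakly correlated noise, the optimal worst-case mean squared error for the realized effect on neighbors is of order $\chi/n$, where $\chi$ is the social multiplier. On every network, $\chi$ is at most of order $\sqrt n$, and it is bounded if peer influence has diminishing returns. On bounded-degree networks, identification and the upper bound extend to unknown adoption probabilities that are a common function of the number of treated neighbors. No mixing condition is imposed on treatments.

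## 1 Introduction

Difference-in-differences (DID) is attractive for evaluating voluntary programs because it allows units to join on the basis of what they expect to gain. On a network, these decisions also depend on one another. Keeping one participant out of the program would remove its own gain, the spillovers it sends, and the effects of everyone who joined because of it. The sum of these is the value of admitting that participant.

Network DID methods define effects at given, or externally specified, values of the other units' treatments (Butts, 2023; Xu, 2025; Tagawa, 2026; Li and Matsushita, 2026). Our starting point is Sato and Sugasawa (2026). They avoid exposure mappings by assuming parallel trends conditional on the whole vector of neighborhood treatments. They also introduce the average indirect treatment effect on the treated (AITT) to measure a unit's outward influence.

Two difficulties arise when adoption is contagious. First, the AITT holds other treatments fixed, so it omits induced adoption. Second, neighbors' treatments are consequences of the treatment under study. Units that adopt next to an adopter include reluctant ones with small gains, and a conditional comparison mistakes this change in composition for a negative spillover.

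This paper shows that the effect which includes induced adoption can be identified, although the effect which holds other treatments fixed cannot. The formula has the form of Abadie's (2005) weighted DID. The propensity score is replaced by the probability that a unit would adopt if its neighbors' treatments were set to their observed values. Nothing is conditioned on the neighborhood of the unit receiving the spillover, so the range and form of outcome interference need not be known.

Estimation is difficult because a cascade can have tipping points, at which even the treated share obeys no law of large numbers. We prove that the error is controlled by the social multiplier $\chi$, and that the bound $\chi/n$ is sharp. For direct effects and effects on neighbors, this gives the rate $n^{-1/4}$ at any strength of peer effects. The rate is $n^{-1/2}$ under diminishing returns, and also on average over a common shift in adoption probabilities. These rates survive estimation of the adoption probabilities from the same snapshot, provided degrees are bounded and the probabilities depend on neighbor counts and are shared within known classes.

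The price is a model of adoption. Rules must be monotone and independent across units given observables and class effects, and adoption must have run its course from an untreated start. These assumptions and those of Sato and Sugasawa (2026) are not nested.

Earlier work treats peer effects in selection by other means. Balat and Han (2023) and Hoshino and Yanagi (2023) use instruments and many small groups. Leung and Loupos (2024) study one large network under unconfoundedness and decaying dependence. Leung (2024) studies sign reversals of exposure contrasts, and Ghanem et al. (2022) relate parallel trends to selection without interference. For experiments, Hu et al. (2022) study outward effects, and Sävje et al. (2021) bound risk by the amount of interference. Our adoption model is the general threshold model of Kempe et al. (2003), that is, the least equilibrium of a supermodular game. Graham and Pelican (2023) simulate its likelihood but leave aside the statistical theory for a single large game. Leung (2019) develops such a theory under branching-process restrictions on interactions.

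Several of our tools are borrowed. The moment identity for the weights is of the same type as Ball's (1986) final-size equations for epidemics, and deleting a unit to gain independence is the cavity method (Karrer and Newman, 2010). The variance calculation uses the discrete Skorokhod isometry (see Decreusefond and Halconruy, 2019). The bounds on $\chi$ adapt Russo's formula and the influence bound for monotone functions (see O'Donnell, 2014), and they use a theorem of Mossel and Roch (2010).

Section 2 treats identification, Section 3 defines the estimators, and Section 4 bounds their risk. Section 5 works through an example, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Identification

### 2.1 Setup and potential outcomes

Units $I_n=\{1,\dots,n\}$ lie on an observed undirected network with path distance $\ell$. Let $N_i$ be the neighbors of $i$, and let $B_k(i)=\{j:\ell(i,j)\le k\}$. Everything is conditional on the network and on fixed attributes.

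Nobody is treated in period 1, and the outcome $Y_{1j}$ is unaffected by later treatment. In period 2 a set $D\subseteq I_n$ is treated, and we write $D_i=\mathbf 1\{i\in D\}$. The potential outcome $y_{2j}(S)$ may depend on the entire treated set $S$. We observe $D$ and $\Delta Y_j=Y_{2j}-Y_{1j}$, where $Y_{2j}=y_{2j}(D)$. All outcomes have finite means.

Each unit has an unobserved random *rule* $r_i$. The value $r_i(S)\in\{0,1\}$ depends only on $S\cap N_i$ and says whether $i$ adopts when the units in $S$ have adopted. Write $r=(r_1,\dots,r_n)$, and define

$$c_i(S)=P\{r_i(S)=1\},\qquad q_i(S)=1-c_i(S).$$

We call $c_i$ the *adoption probability*.

**Assumption 1** (Independent monotone adoption). *The rules are independent, and each is nondecreasing in $S$. The treated set $D$ is the smallest solution of $S=\{i:r_i(S)=1\}$.*

The smallest solution is where adoption ends if willing units join, in any order, starting from the empty set. The order is not observed.

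**Assumption 2** (Overlap). *For some $\eta>0$, $\eta\le c_i(S)\le1-\eta$ for all $i$ and $S$.*

By monotonicity, each of the events $r_i\equiv1$ and $r_i\equiv0$ then has probability at least $\eta$.

### 2.2 Causal estimands

For $A\subseteq I_n$, let $D^{-A}$ be the treated set when the rules in $A$ are replaced by $0$. The program is withdrawn from $A$, and everyone else responds. Write $D^{-i}$ when $A=\{i\}$.

**Definition 1.** *The equilibrium effect of $i$ on $j$ is $\tau_{ij}=E[Y_{2j}-y_{2j}(D^{-i})\mid r]$. For fixed weights $w=(w_{ij})$, put*

$$\tau(w)=\frac1n\sum_{i,j}w_{ij}\tau_{ij}.$$

*The direct effect $\tau_{\rm dir}$ has $w_{ij}=\mathbf 1\{j=i\}$. The indirect effect $\tau_{\rm ind}$ has $w_{ij}=1/|N_i|$ for $j\in N_i$ and zero otherwise. The total effect $\tau_{\rm tot}$ has $w_{ij}=1$.*

These are realized effects, like the sample average effect on the treated. Since $\tau_{ij}=0$ when $D_i=0$, dividing by the observed treated share gives averages over treated units. Thus $\tau_{\rm ind}$ is the equilibrium counterpart of the AITT.

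### 2.3 Identification results

**Assumption 3** (Parallel trends across rules). *For all $j$ and $S$, the mean trend $m_j(S)=E[y_{2j}(S)-Y_{1j}\mid r]$ depends on $r$ only through $(r_k)_{k\in S}$.*

For $S=\emptyset$, this says that untreated trends are unrelated to willingness to adopt. It also says that the spillover received by an untreated unit is unrelated to that unit's rule. Outcome levels are unrestricted. A treated unit's gain, and the spillovers it sends, may depend on its rule in any way.

Define

$$W_A=\prod_{i\in A}\frac{1-D_i}{q_i(D)},\qquad \xi_i=1-W_{\{i\}}=\frac{D_i-c_i(D)}{1-c_i(D)}.$$

**Theorem 1.** *Under Assumptions 1–3, for every $A\subseteq I_n$ and every $j$,*

$$E[W_A]=1,\qquad E[Y_{2j}-y_{2j}(D^{-A})]=E[(1-W_A)\Delta Y_j].\tag{1}$$

*In particular, $E[\tau_{ij}\mid D_i=1]=E[\xi_i\Delta Y_j]/P(D_i=1)$.*

The reason is that when $i$ does not adopt, the observed network is exactly the network from which $i$ was withdrawn. Given everyone else's rules, this happens with probability $q_i(D^{-i})$, and its argument is observed whenever the weight is nonzero. If rules ignore neighbors, $c_i$ is the usual propensity score and the formula becomes that of Sato and Sugasawa (2026). In general, $c_i(D)$ differs from their score $P(D_i=1\mid D_{N_i})$.

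To identify $c_i$, write $s_i(S)=|S\cap N_i|$.

**Assumption 4** (Shared adoption probabilities). *Degrees are at most $L$. The units form $M$ known classes, and $c_i(S)=c_g(s_i(S))$ for $i$ in class $g$, with $c_g$ unknown. Call $v$ interior if $B_4(v)$ lies in its class. For every $g$ and $s$, at least a fraction $\kappa>0$ of the units of class $g$ with degree at least $s$ are interior.*

With one class, the last condition holds on every network with $\kappa=1$. Classes can be regions with arbitrary unobserved regional effects, and links may cross their borders. Only the probability is a function of a count: individual rules may single out particular neighbors.

**Theorem 2.** *Under Assumptions 1, 2 and 4, the distribution of $D$ determines every $c_i$. If Assumption 3 also holds, every effect in (1) is identified.*

No such result holds when other treatments are held fixed.

**Proposition 1.** *Under Assumptions 1–3, suppose that $c_j(S\cup\{i\})>c_j(S)$ for some $i\in N_j$ and some $S$. Then every real value of $E[y_{2j}(D)-y_{2j}(D\setminus\{i\})\mid D_i=1]$ is compatible with these assumptions and the distribution of the data, even if the distribution of the rules is known.*

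**Remark 1** (Staggered adoption). Let each unit have a sequence of rules that increases over time, independently across units, and let $D_t$ be the least equilibrium at date $t$. Outcomes may depend on the whole adoption history. Suppose that Assumptions 2 and 3 hold at date $t$, with $S$ the set treated by that date. Then (1) holds for $Y_{tj}-Y_{1j}$, with weights computed from date $t$ alone. The proof is the same, since $D_t\cap A=\emptyset$ makes the actual and counterfactual histories agree up to $t$.

## 3 Estimation

### 3.1 Inverse probability weighted estimator

With known adoption probabilities, we use

$$\widetilde\tau(w)=\frac1n\sum_i\frac{D_i-c_i(D)}{1-c_i(D)}\sum_jw_{ij}\Delta Y_j.$$

Let $\widehat\tau(w)$ be the same expression with $c_g$ replaced by the estimator below.

### 3.2 Estimation of adoption probabilities

Regressing $D_i$ on neighbors' treatments does not estimate $c_i$, so we use the equations $E[W_A]=1$. Fix a class. For a candidate $\tilde q=(\tilde q(0),\dots,\tilde q(L))$, define

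$$W_A(\tilde q)=\prod_{j\in A}\frac{1-D_j}{\tilde q(s_j(D))}.$$

Group the interior units $v$ by their *shape* $H$, the isomorphism type of the rooted graph induced on $B_4(v)$. Let $n_H$ be the size of a group. Fix an isomorphism for each member, so that a vertex set $A\subseteq H$ names a set of units around that member. Write $\langle\cdot\rangle_H$ for the group average. Set $\widehat c_g=1-\widehat q$, where

$$\widehat q\in\mathop{\arg\min}_{\tilde q\in[\eta,1-\eta]^{L+1}}\ \max_{H,\,A\subseteq H}\sqrt{n_H}\,\bigl|\langle W_A(\tilde q)\rangle_H-1\bigr|.\tag{2}$$

This requires a valid value of $\eta$, but no likelihood evaluation or simulation of equilibria.

## 4 Asymptotic Properties

### 4.1 The social multiplier

Let $D^{+l}$ be the treated set when $r_l$ is replaced by $1$.

**Definition 2.** *The influence of $l$ on $v$ is $\lambda_{lv}=P(v\in D^{+l}\setminus D^{-l})$. The social multiplier is $\chi=n^{-1}\sum_{l,v}\lambda_{lv}$.*

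We have $\lambda_{ll}=1$, so $\chi\ge1$. The multiplier depends only on the adoption probabilities. It is the derivative of the expected treated share with respect to a common increase in them (Section S4).

### 4.2 Assumptions

Define the *state* of $k$ under $S$ to be $r_k$ if $k\in S$, and "untreated" otherwise. By Assumption 3, $m_j(S)$ is a function of the $n$ states.

**Assumption 5** (Bounded spillovers and noise). *We have $|m_j|\le1$. Changing the state of $k$ changes $m_j$ by at most $b_{jk}$, where $\sum_jb_{jk}\le\bar b$ for every $k$. The spectral norm of ${\rm Cov}(\Delta Y\mid r)$ is at most $\sigma^2$.*

The functions $m_j$ may all differ, and the $b_{jk}$ are unknown. On a bounded-degree network, the condition on $b_{jk}$ allows any bounded function of the states within a fixed distance.

Call $w$ *normalized* if its absolute row and column sums are at most one. The direct weights are normalized. The indirect weights are normalized on regular networks, and on networks of degree at most $L$ after division by $L$.

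### 4.3 Main theorems

All bounds hold for finite $n$.

**Theorem 3** (Sharp risk with known adoption probabilities).

*(a) Under Assumptions 1–3 and 5, for every normalized $w$,*

$$E\{\widetilde\tau(w)-\tau(w)\}^2\le\frac{(3+\bar b)\chi+\sigma^2}{\eta^3n}.$$

*(b) There is an absolute constant $a>0$ with the following property. For all $n\ge4$ and $x\ge3$, some model satisfies these assumptions with $\eta=1/4$, $\bar b=1$, $\sigma=0$, $\chi\le x$ and normalized indirect weights, and in it every estimator of $\tau_{\rm ind}$ has mean squared error at least $a\min(x,\sqrt n)/n$.*

**Theorem 4** (Size of the multiplier). *Under Assumptions 1 and 2, the following hold on every network.*

*(a) $\chi\le\sqrt{n/(2\eta)}$.*

*(b) If the shifted probabilities $c_i+t$ satisfy Assumption 2 for $t$ in an interval $J$, their multipliers satisfy $\int_J\chi(t)\,dt\le1$.*

*(c) If every $c_i$ is submodular, then for all $v$ and integers $k\ge0$,*

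$$\sum_{l:\,\ell(l,v)\ge k}\lambda_{lv}\le\eta^{-2}(1-\eta)^k.$$

*In particular, $\chi\le\eta^{-2}$.*

Submodularity means that an additional treated neighbor matters less when more are already treated. Under Assumption 4 it is concavity of $c_g$. It does not require peer effects to be small.

Fix $\eta\le1/4$, $\bar b\ge1$ and $\sigma$. By Theorems 3 and 4(a), the minimax risk for $\tau_{\rm ind}$ over models with known adoption probabilities, normalized weights and $\chi\le x$ has exact order $\min(x,\sqrt n)/n$ for $x\ge3$.

**Theorem 5** (Unknown adoption probabilities). *Under Assumptions 1, 2 and 4,*

$$\frac1n\sum_iE\max_S|\widehat c_i(S)-c_i(S)|^2\le\frac{C_1M}{\kappa n},$$

*where $C_1$ depends only on $L$ and $\eta$. Under Assumptions 1–5, for every normalized $w$,*

$$E\{\widehat\tau(w)-\tau(w)\}^2\le C_2\,\frac{\chi+M/\kappa}{n},$$

*where $C_2$ depends only on $L,\eta,\bar b,\sigma$.*

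Hold these constants and $M/\kappa$ fixed. The adoption probabilities are then estimated at rate $n^{-1/2}$ at every strength of peer effects. The direct and indirect effects are estimated at rate $n^{-1/4}$ or better. Their rate is $n^{-1/2}$ if each $c_g$ is concave. By Theorem 4(b), it is also $n^{-1/2}$ if the adoption probabilities receive a common additive shock with bounded density and the assumptions hold given that shock.

The total effect follows the cascade to any distance.

**Corollary 1.** *Suppose that Assumptions 1–5 hold, each $c_g$ is concave, and $b_{jk}=0$ for $\ell(j,k)>K$. Put $w^R_{ij}=\mathbf 1\{\ell(i,j)\le R\}$ and $V_R=\max_i|B_R(i)|$. For integers $R\ge K$,*

$$E|\widehat\tau(w^R)-\tau_{\rm tot}|\le C_3\left\{V_R\sqrt{M/(\kappa n)}+(1-\eta)^{R-K}\right\},$$

*where $C_3$ depends only on $L,\eta,\bar b,\sigma$.*

For fixed $K$, $M/\kappa$ and $L\ge2$, the choice $R=\lfloor\log n/(4\log L)\rfloor$ gives a polynomial rate. If $V_R=O(R^d)$, the choice $R=\lceil\eta^{-1}\log n\rceil$ gives the rate $(\log n)^d/\sqrt n$. Neither choice uses $K$.

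## 5 Numerical Example

Let the network consist of disjoint pairs $(i,j)$. Each unit is independently a *leader*, who always adopts, a *follower*, who adopts if its partner does, or an *abstainer*. The probabilities are $1/4$, $1/4$ and $1/2$. Only leaders gain from their own treatment, and every spillover equals $\theta$:

$$y_{2j}(S)-Y_{1j}=\mathbf 1\{j\in S,\ j\text{ is a leader}\}+\theta\,\mathbf 1\{i\in S\}.$$

Assumptions 1–4 hold. The effect of a treated $i$ on $j$ is $\theta$, whether or not $j$'s treatment is held fixed.

| $(D_i,D_j)$ | Probability | Mean of $\Delta Y_j$ | $\xi_i$ |
|---|---|---|---|
| $(1,1)$ | $3/16$ | $2/3+\theta$ | $1$ |
| $(1,0)$ | $2/16$ | $\theta$ | $1$ |
| $(0,1)$ | $2/16$ | $1$ | $-1$ |
| $(0,0)$ | $9/16$ | $0$ | $-1/3$ |

Theorem 1 gives $(5\theta/16)/(5/16)=\theta$. Conditioning on $D_j$ instead gives a contrast of $\theta-1/3$ for treated neighbors and $\theta$ for untreated ones. The formula of Sato and Sugasawa (2026) averages these to $\theta-1/5$, which has the wrong sign for $0<\theta<1/5$. This does not contradict their theorem, because their conditional parallel trends assumption fails here.

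At $\theta=0$ there are no spillovers, yet the conditional contrast is negative for treated units and zero for controls. Their application to special economic zones reports a similar pattern and reads it as competition. We do not claim that selection explains those data, only that the pattern alone cannot establish competition.

## 6 Concluding Remarks

Under independent monotone adoption at the least equilibrium, a weighted DID recovers the outward effect of a treatment together with the adoption it causes. Its worst-case effective sample size is $n/\chi$.

Independence of the rules cannot simply be replaced by local dependence. In Section 5, change the trend to $\mathbf 1\{j\in S\}$, so that the equilibrium effect of a treated unit on its partner averages $1/5$. Constant rules that are correlated within pairs generate the same data with an effect of zero.

Three questions remain. We prove risk bounds, but no limit distribution. The constant $C_1$ grows very quickly with $L$, so a practical version of (2) needs a more efficient choice of moments. Finally, the lower bound uses degrees that grow with $x$, and we do not know whether the worst-case rate $n^{-1/4}$ occurs under Assumption 4 with fixed $L$.

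# Supplementary Material

## S1 Proofs of Theorem 1 and Proposition 1

**Lemma S1.** *Consider any nondecreasing rules.*

*(a) $D\cap A=\emptyset$ if and only if $r_i(D^{-A})=0$ for all $i\in A$. In that case $D=D^{-A}$.*

*(b) If $l\in D$, then $D=D^{+l}$.*

*(c) Suppose the rules are independent. Given the rules other than $r_l$, the set $D$ is obtained by taking $D^{+l}$ with probability $c_l(D^{-l})$ and $D^{-l}$ otherwise. The law of $D$ and the $\lambda_{lv}$ depend only on the adoption probabilities.*

*Proof.* The smallest fixed point is reached by iteration from $\emptyset$, so it is nondecreasing in the rules. In particular, $D^{-A}\subseteq D\subseteq D^{+l}$.

If $r_i(D^{-A})=0$ for all $i\in A$, then $D^{-A}$ is a fixed point for the original rules, so $D=D^{-A}$. If $r_i(D^{-A})=1$ for some $i\in A$, then $r_i(D)=1$ and $i\in D$. This proves (a). If $l\in D$, then $D$ remains a fixed point when $r_l$ is replaced by $1$, which proves (b).

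The first claim of (c) follows because $D^{+l}$ and $D^{-l}$ do not involve $r_l$. Hence replacing the law of one rule by another with the same $c_l$ preserves the law of $D$. Do this for each unit in turn. The same argument applies to $D^{\pm l}$, and $\lambda_{lv}=P(v\in D^{+l})-P(v\in D^{-l})$. ∎

*Proof of Theorem 1.* By Lemma S1(a),

$$W_A=\prod_{i\in A}\frac{1-r_i(D^{-A})}{q_i(D^{-A})}.$$

The set $D^{-A}$ is a function of $r_{-A}$, the rules outside $A$. Independence therefore gives

$$E[W_A\mid r_{-A}]=1.\tag{S1}$$

Since $D^{-A}$ is disjoint from $A$, Assumption 3 makes $m_j(D^{-A})$ a function of $r_{-A}$ too. Also $E[\Delta Y_j\mid r]=m_j(D)$, and $D=D^{-A}$ whenever $W_A\ne0$. Thus

$$E[W_A\Delta Y_j]=E[W_Am_j(D^{-A})]=E[m_j(D^{-A})]=E[y_{2j}(D^{-A})-Y_{1j}].$$

Subtracting from $E[\Delta Y_j]$ gives (1). The last claim holds because $\tau_{ij}=0$ when $D_i=0$. ∎

*Proof of Proposition 1.* For a real $t$, add $t\,\mathbf 1\{j\in T\}\{1-r_j(T)\}$ to $y_{2j}(T)$ for every $T$. This preserves Assumption 3. The added term vanishes at $T=D$, so the data are unchanged. The stated effect changes by

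$$-t\,P\{j\in D,\ r_j(D\setminus\{i\})=0\mid D_i=1\}.$$

This probability is positive. Indeed, we may take $S\subseteq N_j\setminus\{i\}$. With positive probability, $r_j(S)=0$, $r_j(S\cup\{i\})=1$, the rules in $S\cup\{i\}$ are identically one, and all remaining rules are identically zero. ∎

## S2 Proof of Theorem 2

Write $D^{[S]}=D^{-(I_n\setminus S)}$ for the cascade confined to $S$, and put $\pi(T)=P(D^{[T]}=T)$. Applying Lemma S1(a) to the confined cascade gives

$$P(D^{[S]}=T)=\pi(T)\prod_{j\in S\setminus T}q_j(T),\qquad T\subseteq S.\tag{S2}$$

The function $\pi$ is multiplicative over disjoint sets with no link between them, and $\pi(T)\ge\eta^{|T|}$.

Fix an interior unit $v$ of class $g$ and shape $H$. Write $B_k=B_k(v)$, $c=c_g$ and $q=1-c$. If $T\subseteq B_2$ and $O\subseteq I_n\setminus B_4$, then $T$ and $O$ have neither a link nor a common neighbor. Hence (S2) with $S=I_n$ gives

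$$P(D=T\cup O)=\rho(T)P(D=O),\qquad \rho(T)=\frac{\pi(T)\prod_{j\in B_3\setminus T}q(s_j(T))}{q(0)^{|B_3|}}.$$

The factor $\rho(T)$ is the same for all units of shape $H$ in the class.

Let $o_v=(s_j(D))_{j\in B_4\setminus B_3}$, which is a function of $D\setminus B_2$. For each possible value $o$, define

$$Z_v(T,o)=\mathbf 1\{o_v=o\}\bigl[\mathbf 1\{D\cap B_4=T\}-\rho(T)\mathbf 1\{D\cap B_4=\emptyset\}\bigr].$$

The ratio above shows that

$$E[Z_v(T,o)\mid D\setminus B_2]=0.\tag{S3}$$

The next lemma is deterministic. This matters for Theorem 5, because sample moments at false parameter values need not concentrate.

**Lemma S2.** *Let $\langle\cdot\rangle$ be either the average $\langle\cdot\rangle_H$ or the expectation at $v$. Let $\tilde q\in[\eta,1-\eta]^{L+1}$. Suppose that*

$$|\langle W_A(\tilde q)\rangle-1|,\quad|\langle W_A(q)\rangle-1|,\quad|\langle Z(T,o)\rangle|$$

*are at most $\varepsilon$ for all $A\subseteq B_4$, $T\subseteq B_2$ and $o$. Then $|\tilde q(s)-q(s)|\le C\varepsilon$ for $s\le|N_v|$, where $C$ depends only on $L$ and $\eta$.*

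*Proof.* We may assume $\varepsilon\le1/2$. Constants in $O(\cdot)$ depend only on $L$ and $\eta$. Write

$$\log\{q(s)/\tilde q(s)\}=\alpha+\gamma(s),\qquad\gamma(0)=0.$$

These quantities are bounded. If $v$ is isolated, then $W_{\{v\}}(\tilde q)=e^\alpha W_{\{v\}}(q)$, so $\alpha=O(\varepsilon)$. Assume from now on that $|N_v|\ge1$, and put $\beta=\gamma(1)$.

*Step 1: confined cascades.* Let $S\subseteq B_2$, and put $\Gamma(o)=\prod_{j\in B_4\setminus B_3}\tilde q(o_j)^{-1}$. Then

$$W_{B_4\setminus S}(\tilde q)=\sum_{T\subseteq S}\frac{\Gamma(o_v)\,\mathbf 1\{D\cap B_4=T\}}{\prod_{j\in B_3\setminus S}\tilde q(s_j(T))}.$$

Inside $\langle\cdot\rangle$, replacing the indicator by $\rho(T)\mathbf 1\{D\cap B_4=\emptyset\}$ costs $O(\varepsilon)$. Using (S2), we obtain

$$\langle W_{B_4\setminus S}(\tilde q)\rangle=\langle W_{B_4}(\tilde q)\rangle\,e^{-\alpha|S|}\Phi(S)+O(\varepsilon),$$

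where

$$\Phi(S)=\sum_{T\subseteq S}P(D^{[S]}=T)\exp\Bigl\{\sum_{j\notin S}\gamma(s_j(T))\Bigr\}.$$

Both averages are $1+O(\varepsilon)$, so

$$\Phi(S)=e^{\alpha|S|}+O(\varepsilon).\tag{S4}$$

*Step 2: $\gamma$ is nearly linear on an initial range.* Let $t^*=\max_{j\in N_v}|N_j\setminus B_1|$ and $\delta(t)=\gamma(t+1)-\gamma(t)-\beta$. We show by induction that $\delta(t)=O(\varepsilon)$ for $t\le t^*$. Clearly $\delta(0)=0$.

For $t\ge1$, choose $j_0\in N_v$ and $S\subseteq N_{j_0}\setminus B_1$ with $|S|=t$. There is no link between $v$ and $S$, so their confined cascades are independent. Therefore

$$\Phi(S\cup\{v\})-\Phi(S)\Phi(\{v\})=c(0)e^{|N_v|\beta}\sum_{T\subseteq S}P(D^{[S]}=T)\,e^{\sum_{j\notin S}\gamma(s_j(T))}\Bigl(e^{\sum_{j\in N_v}\delta(s_j(T))}-1\Bigr).$$

The left side is $O(\varepsilon)$ by (S4). The terms with $T\ne S$ are $O(\varepsilon)$ by induction. The term $T=S$ has a coefficient bounded below, and its last exponent is $u\delta(t)+O(\varepsilon)$. Here $u$ counts the $j\in N_v$ with $S\subseteq N_j$, so $u\ge1$. Hence $\delta(t)=O(\varepsilon)$, and

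$$\gamma(s)=s\beta+O(\varepsilon)\qquad\text{for }s\le t^*+1.$$

*Step 3: $\alpha$ and $\beta$ are small.* Equation (S4) with $S=\{v\}$ gives $\alpha=\psi(\beta)+O(\varepsilon)$, where

$$\psi(\beta)=\log\{q(0)+c(0)e^{|N_v|\beta}\}.$$

We have $\psi(0)=0$, and $\psi'$ lies between two positive constants on the relevant range.

If $W_{B_1}(q)\ne0$, then $D\cap B_1=\emptyset$, so $s_j(D)\le t^*$ for all $j\in B_1$. By Step 2,

$$W_{B_1}(\tilde q)=W_{B_1}(q)\exp\Bigl\{|B_1|\psi(\beta)+\beta\sum_{j\in B_1}s_j(D)+O(\varepsilon)\Bigr\}.$$

If $\beta\ge0$, averaging gives $1+\varepsilon\ge(1-\varepsilon)\exp\{|B_1|\psi(\beta)-C\varepsilon\}$. If $\beta<0$, it gives $1-\varepsilon\le(1+\varepsilon)\exp\{|B_1|\psi(\beta)+C\varepsilon\}$. In either case $\psi(\beta)=O(\varepsilon)$, so $\beta=O(\varepsilon)$ and $\alpha=O(\varepsilon)$.

*Step 4: the remaining counts.* Use induction on $s\le|N_v|$. Take $S\subseteq N_v$ with $|S|=s$. By (S4) and Step 3, $\Phi(S)=1+O(\varepsilon)$. In the sum defining $\Phi(S)$, every exponent with $T\ne S$ is $O(\varepsilon)$ by induction. For $T=S$, the exponent is $u\gamma(s)+O(\varepsilon)$ with $u\ge1$, since $s_v(S)=s$. This term has probability at least $\eta^s$, so $\gamma(s)=O(\varepsilon)$. ∎

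Now suppose that two models satisfying the assumptions give the same law of $D$, with functions $q$ and $\tilde q$ in class $g$. We may take $\eta$ small enough for both. By (S1) and (S3), Lemma S2 applies to expectations with $\varepsilon=0$. Assumption 4 supplies an interior unit with the largest degree in the class. Hence $\tilde q=q$ at every count that can occur. ∎

## S3 Proof of Theorem 3

### S3.1 Upper bound

Put $G_i=\sum_jw_{ij}m_j(D^{-i})$, $\zeta_i=\xi_iG_i$ and $\epsilon_j=\Delta Y_j-m_j(D)$. The effect $\tau_{ij}=m_j(D)-m_j(D^{-i})$ vanishes unless $D_i=1$, in which case $\xi_i=1$. Therefore

$$n\{\widetilde\tau(w)-\tau(w)\}=\sum_i\zeta_i+\sum_{i,j}\xi_iw_{ij}\epsilon_j.\tag{S5}$$

We have $|\xi_i|\le1/\eta$ and $|G_i|\le1$, and a normalized $w$ has spectral norm at most one. Given $r$, the last sum has mean zero and variance at most $n\sigma^2/\eta^2$. It is orthogonal to the first sum.

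Let $\nabla_lX=X-E[X\mid r_{-l}]$. These operators are commuting orthogonal projections on functions of $r$. Since $G_i$ is a function of $r_{-i}$, (S1) gives $\nabla_i\zeta_i=\zeta_i$. It follows that $E[\zeta_i\zeta_l]=E[(\nabla_l\zeta_i)(\nabla_i\zeta_l)]$, and so

$$E\Bigl(\sum_i\zeta_i\Bigr)^2\le\sum_{i,l}E(\nabla_l\zeta_i)^2.\tag{S6}$$

The diagonal contributes at most $n/\eta^2$.

Fix $l\ne i$, and let primes denote replacement of $r_l$ by an independent copy. Then

$$E(\nabla_l\zeta_i)^2=\tfrac12E(\zeta_i-\zeta_i')^2\le\eta^{-1}E|\xi_i-\xi_i'|+\eta^{-2}E|G_i-G_i'|.$$

For the first term, put $Q=q_i(D^{-i})$, so that $1-\xi_i=(1-D_i)/Q$. Then

$$|\xi_i-\xi_i'|\le\frac{|D_i-D_i'|}{Q}+(1-D_i')\frac{|Q-Q'|}{QQ'}.$$

Given $r_{-i}$ and $r_l'$, the means of $1-D_i$ and $1-D_i'$ are $Q$ and $Q'$. In particular, $|Q-Q'|$ is at most the conditional probability that $D_i\ne D_i'$. Both $D$ and $D'$ lie between $D^{-l}$ and $D^{+l}$, so

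$$E|\xi_i-\xi_i'|\le2P(D_i\ne D_i')/\eta\le2\lambda_{li}/\eta.$$

For the second term, withdrawing $i$ has the same law as conditioning on $r_i\equiv0$. The probability that resampling $r_l$ changes the state of $k$ under $D^{-i}$ is therefore at most

$$P(k\in D^{+l}\setminus D^{-l}\mid r_i\equiv0)\le\lambda_{lk}/\eta.$$

This includes $k=l$. By Assumption 5,

$$E|G_i-G_i'|\le\eta^{-1}\sum_{j,k}|w_{ij}|\,b_{jk}\lambda_{lk}.$$

Sum over $i$ and $l$, using the column sums of $w$ and $b$. The right side of (S6) is at most

$$n\eta^{-2}+2n\chi\eta^{-2}+\bar bn\chi\eta^{-3}\le(3+\bar b)n\chi/\eta^3.$$

Together with (S5), this proves (a). ∎

### S3.2 Lower bound

Let $k=\lfloor\min(x^2/8,n/4)\rfloor\ge1$. Form $\lfloor n/(4k)\rfloor$ cliques of size $4k$, and leave the other units isolated. Units are leaders, followers or abstainers with probabilities $1/4$, $1/4$ and $1/2$. A follower now adopts when at least $k$ neighbors do. Set $Y_{1j}=0$ and $y_{2j}(S)=\mathbf 1\{j\in S\}$, so the data consist of $D$ alone.

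The assumptions hold with the stated constants. Theorem 4(a), applied within each component, gives $\chi\le\sqrt{8k}\le x$.

Consider a clique with $X$ leaders and $F$ followers. If $X<k$, only the leaders adopt. Otherwise all leaders and followers do. A withdrawal changes another unit's treatment only when $X=k$ and a leader is withdrawn. The clique's contribution to $n\tau_{\rm ind}$ is therefore

$$U=\mathbf 1\{X=k\}\,\frac{kF}{4k-1}.$$

Let $t$ be its number of treated units. The event $2k\le t\le2k+\sqrt k$ has probability bounded below by an absolute constant. Indeed, $X+F\sim{\rm Bin}(4k,1/2)$ falls in this range with such a probability, and then $X\ge k$ with conditional probability at least $1/2$.

On this event, given $D$, the variable $X$ is ${\rm Bin}(t,1/2)$ conditioned to be at least $k$. Stirling's formula gives $P(X=k\mid D)\ge a_1/\sqrt k$. Comparison with the mass at $k+1$ gives $P(X=k\mid D)\le2/3$. When $X=k$, we have $U=k(t-k)/(4k-1)\ge k/4$. Hence $E\,{\rm Var}(U\mid D)\ge a_2k^{3/2}$, where $a_1$ and $a_2$ are absolute positive constants.

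The cliques are independent given $D$. Every estimator thus has mean squared error at least

$$E\,{\rm Var}(\tau_{\rm ind}\mid D)\ge\frac{\lfloor n/(4k)\rfloor\,a_2k^{3/2}}{n^2}\ge\frac{a\min(x,\sqrt n)}{n}.\qquad∎$$

## S4 Proof of Theorem 4

*(a)* The function $E[D_v\mid r_l]$ differs by $\lambda_{lv}$ between the events $r_l\equiv1$ and $r_l\equiv0$. Each has probability at least $\eta$, so its variance is at least $\eta\lambda_{lv}^2/2$. By independence and Bessel's inequality, these variances sum over $l$ to at most ${\rm Var}(D_v)\le1/4$. Thus $\sum_l\lambda_{lv}^2\le1/(2\eta)$, and Cauchy–Schwarz gives the claim.

*(b)* Shift each $c_l$ by its own amount $t_l\in J$. By Lemma S1(c),

$$E|D|=E\bigl[|D^{-l}|+\{c_l(D^{-l})+t_l\}(|D^{+l}|-|D^{-l}|)\bigr].$$

This is affine in each $t_l$, with slope $\sum_v\lambda_{lv}$. It is therefore a polynomial, and its derivative along $t_1=\dots=t_n=t$ is $n\chi(t)$. Integrate and use $0\le E|D|\le n$.

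*(c)* We use the following case of the main theorem of Mossel and Roch (2010). Let $f_i:2^{I_n}\to[0,1]$ be monotone and submodular with $f_i(\emptyset)=0$. Start from a seed set $Z$, and repeatedly activate any $i$ for which $f_i$ of the active set reaches an independent uniform threshold. Then the probability $F(Z)$ that a given unit $v$ is eventually active is monotone and submodular in $Z$.

Take $p_i=c_i(\emptyset)$ and $f_i=(c_i-p_i)/(1-p_i)$. Let $Z$ contain each $i$ independently with probability $p_i\ge\eta$. This process has adoption probabilities $c_i$, so by Lemma S1(c) it has the same influences. That lemma also gives

$$E[F(Z\cup\{l\})-F(Z)]=E\bigl[q_l(D^{-l})\mathbf 1\{v\in D^{+l}\setminus D^{-l}\}\bigr]\ge\eta\lambda_{lv}.$$

Consequently,

$$E[F(Z)-F(Z\setminus\{l\})]=p_l\,E[F(Z\cup\{l\})-F(Z\setminus\{l\})]\ge\eta^2\lambda_{lv}.$$

Let $Z_k$ be the seeds at distance less than $k$ from $v$, and put $h_k=E[F(Z)-F(Z_k)]$. Add the remaining seeds to $Z_k$ one at a time. By submodularity, the increment from a seed $l$ is at least $F(Z)-F(Z\setminus\{l\})$. Thus

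$$\eta^2\sum_{l:\,\ell(l,v)\ge k}\lambda_{lv}\le h_k.$$

It remains to show $h_k\le(1-\eta)^k$. Let $\Sigma$ be the units at distance exactly $k$ from $v$. Once all of $\Sigma$ is seeded, more distant seeds cannot affect $v$. Hence $F(Z)\le F(Z\cup\Sigma)=F(Z_k\cup\Sigma)$.

Now pass through $\Sigma$ in a fixed order. Each member is a seed with probability at least $\eta$. By submodularity, its increment is then at least what it would be if all earlier members were seeds. Summing gives

$$h_k-h_{k+1}\ge\eta\,E[F(Z_k\cup\Sigma)-F(Z_k)]\ge\eta h_k.$$

Since $h_0\le1$, the claim follows. ∎

## S5 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Constants $C$ depend only on $L$ and $\eta$. Fix a class. The variables $W_A(q)-1$ and $Z_v(T,o)$ are bounded by $C$ and have mean zero.

For disjoint $A$ and $A'$, (S1) gives $E[W_AW_{A'}]=E[W_{A\cup A'}]=1$. So the weights attached to roots more than 8 apart are uncorrelated. Next, $Z_{v'}(T,o)$ is a function of $D\cap B_5(v')$. By (S3), it is uncorrelated with $Z_v(T,o)$ when $\ell(v,v')>7$. Each group average therefore has second moment at most $C/n_H$.

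There are at most $C$ choices of $(H,A,T,o)$. Hence

$$\Xi=\max_{H,A,T,o}\sqrt{n_H}\,\max\bigl\{|\langle W_A(q)\rangle_H-1|,\ |\langle Z(T,o)\rangle_H|\bigr\}$$

satisfies $E\,\Xi^2\le C$. The true $q$, extended arbitrarily to counts that cannot occur, is a candidate in (2). So the criterion at $\widehat q$ is at most $\Xi$, and Lemma S2 applies to every shape with $\varepsilon=\Xi/\sqrt{n_H}$.

Let $n_{gs}$ be the number of units of class $g$ with degree at least $s$, and suppose it is positive. By Assumption 4, some shape with root degree at least $s$ has $n_H\ge\kappa n_{gs}/C$. Thus

$$E|\widehat c_g(s)-c_g(s)|^2\le C/(\kappa n_{gs}).$$

With $e_i=\max_S|\widehat c_i(S)-c_i(S)|$, we obtain

$$\sum_iE\,e_i^2\le\sum_{g,s}n_{gs}\,E|\widehat c_g(s)-c_g(s)|^2\le CM/\kappa.$$

This is the first claim.

Estimating $c_i$ changes $\xi_i$ by at most $e_i/\eta^2$. Since $w$ has spectral norm at most one,

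$$\{\widehat\tau(w)-\widetilde\tau(w)\}^2\le\eta^{-4}\Bigl(\frac1n\sum_ie_i^2\Bigr)\Bigl(\frac1n\sum_j(\Delta Y_j)^2\Bigr).$$

The first average is a function of $r$. The second has conditional mean at most $1+\sigma^2$ given $r$. Combining the first claim with Theorem 3(a) proves the second. ∎

*Proof of Corollary 1.* The weights $w^R/V_R$ are normalized. By Theorems 4(c) and 5,

$$E|\widehat\tau(w^R)-\tau(w^R)|\le V_R\sqrt{C_2(\eta^{-2}+M/\kappa)/n}.$$

The states under $D$ and $D^{-i}$ differ only on $D\setminus D^{-i}$, so $E|\tau_{ij}|\le\sum_kb_{jk}\lambda_{ik}$. If $\ell(i,j)>R$ and $b_{jk}>0$, then $\ell(i,k)>R-K$. Theorem 4(c) therefore gives

$$E|\tau_{\rm tot}-\tau(w^R)|\le\frac{\bar b}{n}\sum_k\ \sum_{i:\,\ell(i,k)>R-K}\lambda_{ik}\le\bar b\,\eta^{-2}(1-\eta)^{R-K}.$$

Add the two bounds and use $M/\kappa\ge1$. ∎
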